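# STRONGLY CONVERGENT SUBGRADIENT METHODS OF OPTIMAL VARIATION IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the iterates of a strongly convergent subgradient method have to move, as measured by their $p$-variation. Let $1<p\le2$, and let a continuous convex function be minimized over a closed convex subset of $\ell_2$. Assuming that some solution lies in $\ell_p$, we give an $\varepsilon$-subgradient method which converges in norm with finite $p$-variation. It needs no stepsizes, no function values and no boundedness assumption on subgradients. For constraint sets invariant under changes of signs the result is exact: a black-box method with finite $p$-variation exists if and only if the set is contained in $\ell_p$. Our main tool is an average of randomly regularized projections. For $1<p<2$ and $s\ge p$, it also gives the optimal deterministic oracle complexity, without logarithmic factors, of minimizing $\ell_s$-Lipschitz convex functions over high-dimensional $\ell_p$-balls. Finally, for unconstrained problems in an infinite-dimensional Banach space, the infimum of the attainable variation exponents equals the infimum of the power types of its equivalent uniformly convex norms. The methods keep all past cuts, and we do not estimate their arithmetic cost.

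**Key Words and Phrases:** $\varepsilon$-subgradient, strong convergence, $p$-variation, nested convex sets, oracle complexity, uniform convexity.

**2020 Mathematics Subject Classification:** 90C25, 47J25, 90C60, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\varphi:H\to\mathbb R$ be convex and continuous. We are concerned with the problem

$$\min_{x\in C}\varphi(x). \tag{1.1}$$

Its solution set $S$ is always supposed nonempty. We write $\varphi^*$ for the optimal value and, given iterates $(x_n)$, we put $\beta_n=\varphi(x_n)-\varphi^*$.

Alber, Iusem and Solodov [2] proved weak convergence of the projected subgradient method for (1.1). Bello Cruz and Iusem [4] obtained norm convergence by the forcing technique of Solodov and Svaiter [19]. Fu and Xu [7] extended this to $\varepsilon$-subgradients. Starting from $x_0\in C$, they take $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$ and set

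$$\begin{cases}H_n=\{x:\langle u_n,x-x_n\rangle\le\varepsilon_n-\beta_n\},\\ W_n=\{x:\langle x_0-x_n,x-x_n\rangle\le0\},\\ x_{n+1}=P_{H_n\cap W_n\cap C}\,x_0.\end{cases}\tag{1.2}$$

**Theorem 1.1.** [7, Section 5] *If $\varepsilon_n\to0$ and each $\partial_\varepsilon\varphi$ is bounded on bounded sets, then the sequence (1.2) converges in norm to $P_Sx_0$, and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

The movement of the iterates drives this proof. It also appears as a hypothesis in the convergence theorem for the subgradient CQ algorithm [7, Theorem 6.1]. It is therefore natural to ask how small the movement can be made, and whether the exponent 2 belongs to the problem or only to the metric projection. Consecutive increments alone are too weak a measure for this question.

**Example 1.** The points $x_n=(\cos\log n,\sin\log n)$ satisfy $\sum_n\|x_{n+1}-x_n\|^p<\infty$ for all $p>1$, yet they go around the circle forever.

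We use instead the *$p$-variation*

$$V_p(x_n)=\sup_{n_0<\dots<n_m}\ \sum_{i=1}^m\|x_{n_i}-x_{n_{i-1}}\|^p. \tag{1.3}$$

A bound $V_p(x_n)\le A$ is a quantitative form of strong convergence: for each $\epsilon>0$, the sequence moves by $\epsilon$ or more on at most $A\epsilon^{-p}$ nonoverlapping time intervals. Such bounds are a standard substitute for rates of convergence in ergodic theory [3].

Three kinds of earlier results are close to ours. If all cuts are kept, as in the shrinking projection method [21], the projection inequality gives $V_2<\infty$. In $\mathbb R^d$, Steiner points follow nested convex sets with finite length, but the bound grows with $d$ [5, 18]. Recently, Martínez-Rubio and Guzmán [13] bounded the movement, over a finite horizon, of points selected from nested subsets of a finite-dimensional $\ell_p$-ball. They deduced oracle rates which are optimal up to logarithmic factors in the nonsmooth case of a problem of Guzmán [8]; see also [12].

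No convex function on an interval is uniformly convex of an order less than 2, so the usual projection argument stops at $V_2$. We pass this barrier by averaging the minimizers of a random regularizer. Our results are the following.

- Let $H=\ell_2$ and $1<p\le2$. If $S$ meets $\ell_p$, strong convergence can be forced with $V_p<\infty$, even when $\varphi^*$ is unknown (Theorems 4.1 and 4.2).
- If $C\subset\ell_2$ is invariant under changes of signs and $1<p\le2$, some black-box method always converges with $V_p<\infty$ if and only if $C\subset\ell_p$. On the whole space the exponent 2 cannot be improved at all (Theorem 5.3).
- For $1<p<2$, the movement and oracle bounds on $\ell_p$-balls hold with no logarithmic factor and no dependence on the dimension (Theorem 4.3).
- In an infinite-dimensional Banach space, the critical variation exponent is the critical exponent of uniform convexity (Theorem 6.1).

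Section 2 collects preliminaries, and Section 3 constructs the averaged projection. The algorithms are analyzed in Section 4 and their optimality in Section 5. Section 6 treats Banach spaces, and Section 7 concludes.

## 2. Preliminaries

Let $X$ be a real Banach space with closed unit ball $B_X$. We write $u\in\partial_\varepsilon\varphi(x)$ if $u\in X^*$ and $\varphi(y)\ge\varphi(x)+\langle u,y-x\rangle-\varepsilon$ for all $y$. The letter $c$ denotes positive constants which may change from line to line. In Sections 3 and 4 they depend only on $p$.

**Definition 2.1.** A *gauge* is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ which vanishes exactly at 0. The $\Phi$-variation $V_\Phi$ is defined by (1.3), with $\Phi(\|\cdot\|)$ in place of $\|\cdot\|^p$.

**Lemma 2.2.** *If $V_\Phi(x_n)<\infty$, then $(x_n)$ converges in norm. If, moreover, $\varphi$ is continuous and convex, $(\varepsilon_n)$ is bounded and $u_n\in\partial_{\varepsilon_n}\varphi(x_n)$, then $(u_n)$ is bounded.*

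*Proof.* A sequence which is not Cauchy makes infinitely many moves of some fixed size, so its variation is infinite. Next, $|\varphi|\le A$ on a ball of some radius $2r$ about the limit. For large $n$, the $\varepsilon$-subgradient inequality gives $r\|u_n\|\le2A+\varepsilon_n$. □

The remaining notions are needed only in Sections 5 and 6.

**Definition 2.3.** A *tree* of depth $N$ is a family of points $(z_\sigma)$ indexed by $\sigma\in\{\pm1\}^N$. For a string $\tau$ of at most $N$ signs, let $T_\tau$ be the convex hull of those $z_\sigma$ for which $\sigma$ begins with $\tau$. The tree has *gaps* $b_1,\dots,b_N\ge0$ if

$$\operatorname{dist}(T_{\tau+},T_{\tau-})\ge b_k\quad\text{whenever $\tau$ has length $k-1$.}$$

We denote by $N_X(t)$ the supremum of the depths of trees in $B_X$ with all gaps equal to $t$.

For $q\ge2$, we call $X$ *$q$-convex* if it has an equivalent norm whose modulus of convexity is of power type $q$. Equivalently [22], it has an equivalent norm satisfying

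$$\|x\|^q+\|y\|^q-2\left\|\tfrac{x+y}2\right\|^q\ge c\|x-y\|^q. \tag{2.1}$$

Let $\omega_1,\omega_2,\dots$ be independent uniform signs, and put

$$A_n(X)=\sup\ \mathbb E\Big\|\sum_{k=1}^n\omega_k\,x_k^*(\omega_1,\dots,\omega_{k-1})\Big\|,$$

where the supremum is over all maps $x_k^*$ with values in $B_{X^*}$.

**Proposition 2.4.** (Pisier [16]; see [20, Section 4] for this form of (iii).)

(i) *$X$ is superreflexive if and only if it is $q$-convex for some $q$.*

(ii) *Let $q\ge2$. If every $X$-valued dyadic martingale, with differences $d_k$ and final value $Z$, satisfies $\sum_k\mathbb E\|d_k\|^q\le c\,\mathbb E\|Z\|^q$, then $X$ is $q$-convex.*

(iii) *If $q\ge2$ and $A_n(X)\le cn^{1-1/q}$ for all $n$, then $X$ is $r$-convex for every $r>q$.*

**Lemma 2.5.** (James [10]) *If $X$ is not superreflexive, then for every $n$ there are $z_1,\dots,z_n\in B_X$ such that $\operatorname{conv}\{z_i:i\le k\}$ and $\operatorname{conv}\{z_i:i>k\}$ are at distance at least $1/2$ for all $1\le k<n$.*

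**Lemma 2.6.** [17, Section 3] *For $0<\alpha\le1$,*

$$A_n(X)\le4\alpha n+12\sqrt n\int_\alpha^1\sqrt{N_X(t)\log(2en/t)}\,dt.$$

In [17] this is stated with the sequential fat-shattering dimension of $B_X$, viewed as a class of functions on $B_{X^*}$. That dimension is at most $N_X(t)$, because the elements of $B_X$ which witness shattering at scale $t$ form a tree with gaps $t$.

## 3. Averaged projections

In this section and the next, $H=\ell_2$, with norm $\|\cdot\|$ and coordinates $x(k)$. Until Theorem 3.3 we fix $1<p<2$.

Choose a smooth even function $\chi\ge0$, supported in $\{1/2\le|t|\le2\}$, such that $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for $t\ne0$. Put $h_j(t)=t\chi(2^{-j}t)$. Then

$$h_j(t)=2^jh_0(2^{-j}t),\qquad\sum_jh_j(t)=t,\qquad\sum_j|h_j(t)|=|t|. \tag{3.1}$$

We apply $h_j$ to vectors coordinatewise.

Let $\xi=(\xi_{kj})_{k\ge1,\,j\in\mathbb Z}$ be independent random variables in $(-1,1)$, each with density proportional to $e^{-U}$, where $U(t)=1/(1-t^2)$. Set $\kappa=p(p-1)/(8\|h_0''\|_\infty)$ and define

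$$r_k(t)=|t|^p+\kappa\sum_j\xi_{kj}\,2^{j(p-1)}h_j(t),\qquad R_\xi(x)=\sum_kr_k(x(k)). \tag{3.2}$$

Thus every coordinate is perturbed independently at every dyadic scale. With the convention $0/0=0$, we also put

$$Q(x,y)=\sum_k\frac{(x(k)-y(k))^2}{\max\{|x(k)|,|y(k)|\}^{2-p}}.$$

**Lemma 3.1.** *For every $\xi$, the function $R_\xi:H\to[0,\infty]$ is convex and lower semicontinuous, and*

$$\tfrac12\|x\|_p^p\le R_\xi(x)\le\tfrac32\|x\|_p^p. \tag{3.3}$$

*For $x,y\in\ell_p$ and $j\in\mathbb Z$, with $c_0=p(p-1)/8$,*

$$R_\xi(x)+R_\xi(y)-2R_\xi\left(\tfrac{x+y}2\right)\ge c_0\,Q(x,y), \tag{3.4}$$

$$\|h_j(x)-h_j(y)\|^2\le c\,2^{j(2-p)}Q(x,y). \tag{3.5}$$

*Proof.* At a point $t\ne0$, at most two indices $j$ contribute to $r_k''$, and they satisfy $2^{j(p-2)}\le2|t|^{p-2}$. By the choice of $\kappa$,

$$\tfrac12p(p-1)|t|^{p-2}\le r_k''(t)\le\tfrac32p(p-1)|t|^{p-2}.$$

Also, $r_k$ is continuously differentiable with $r_k(0)=r_k'(0)=0$. Hence it is convex, and two integrations give (3.3). Lower semicontinuity follows from Fatou's lemma.

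Between two distinct numbers $a$ and $b$ we have $r_k''\ge\frac12p(p-1)\max\{|a|,|b|\}^{p-2}$. This gives (3.4).

We prove (3.5) coordinatewise. Let $|a|\le|b|$ and $b\neq0$. If $|b|\le2^{j+2}$, it suffices to use $|h_j(a)-h_j(b)|\le\|h_0'\|_\infty|a-b|$. If $|b|>2^{j+2}$, then $h_j(b)=0$, and we may suppose $|a|\le2^{j+1}$. In this case

$$h_j(a)^2\le4\cdot4^j,\qquad\frac{(a-b)^2}{|b|^{2-p}}\ge\frac{|b|^p}4\ge2^{jp},$$

and the estimate follows again. □

Let $\mathcal F_p$ be the class of lower semicontinuous convex functions $f:H\to[0,\infty]$ which are finite at some point of $\ell_p$. For $f\in\mathcal F_p$, Lemma 3.1 shows that $f+R_\xi$ is coercive and strictly convex on its domain. Denote its unique minimizer by $x_f(\xi)$ and its minimum by $m_f(\xi)$. Comparing $x_f(\xi)$ with a midpoint and using (3.4), we get

$$f(y)+R_\xi(y)\ge m_f(\xi)+c_0\,Q(x_f(\xi),y),\qquad y\in\ell_p. \tag{3.6}$$

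**Lemma 3.2.** *The maps $m_f$ and $x_f$ are bounded and measurable. The function $m_f$ is continuously differentiable in each single variable $\xi_{kj}$, and*

$$\frac{\partial m_f}{\partial\xi_{kj}}=\kappa\,2^{j(p-1)}h_j\big(x_f(\xi)(k)\big). \tag{3.7}$$

*Proof.* Boundedness follows from (3.3). Let $\xi'$ be obtained from $\xi$ by adding $\eta$ to the entry $(k,j)$. Let $b$ and $b'$ be the values of the right side of (3.7) at $\xi$ and $\xi'$. Minimality and (3.6) give

$$\eta b'+c_0\,Q(x_f(\xi),x_f(\xi'))\le m_f(\xi')-m_f(\xi)\le\eta b.$$

With (3.5), this yields $|b-b'|^2\le c2^{jp}|\eta|\,|b-b'|$. Hence $|b-b'|\le c2^{jp}|\eta|$, which proves (3.7) and the continuity of the derivative.

In the product topology, $m_f$ is an infimum of continuous functions of $\xi$, so it is Borel. Its partial derivatives are then Borel. By (3.7) and (3.1), so are the coordinates of $x_f$. □

We define

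$$\Pi(f)=\mathbb E\,x_f(\xi),\qquad M(f)=\mathbb E\,m_f(\xi).$$

Both are deterministic. When $f$ is the indicator function of a closed convex set $K$, we write $\Pi(K)$ and $M(K)$, and call $\Pi(K)$ the *averaged projection* of the origin onto $K$. For $p=2$ we use the same notation with $R_\xi(x)=\|x\|^2$. Then $\Pi(K)=P_K0$.

The next inequality is the basis of the paper.

**Theorem 3.3.** *Let $1<p\le2$ and $f,g\in\mathcal F_p$.*

(i) *$\Pi(f)$ lies in the closure of the domain of $f$, and $0\le M(f)\le f(z)+\|z\|_p^p$ for all $z\in\ell_p$.*

(ii) *If $f\le g$, then*

$$\|\Pi(g)-\Pi(f)\|^p\le c\,\big(M(g)-M(f)\big). \tag{3.8}$$

*Proof.* Part (i) follows from convexity of the domain and from $\mathbb ER_\xi(z)=\|z\|_p^p$. For $p=2$, part (ii) holds with $c=1$ by strong convexity.

Let $p<2$. Put $D=m_g-m_f$ and $\Delta=\mathbb ED$. Since $f\le g$, (3.6) gives

$$D\ge c_0\,Q(x_f,x_g). \tag{3.9}$$

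We may therefore assume $\Delta>0$. Fix $a\in(1/p,1)$, depending only on $p$. For a given $j$, write

$$w_j=h_j(x_g)-h_j(x_f),\qquad F=2^{-jp}D,\qquad\delta=\mathbb EF=2^{-jp}\Delta.$$

By (3.5), (3.9) and (3.7),

$$\|w_j\|\le c\,2^j\sqrt F,\qquad\frac{\partial F}{\partial\xi_{kj}}=\kappa2^{-j}w_j(k). \tag{3.10}$$

The first of these relations gives

$$\|\mathbb Ew_j\|\le c\,2^j\delta^{1/2}. \tag{3.11}$$

We now improve (3.11) when $\delta\le1$. Let $G=1-e^{-F}$, so that $0\le G\le\min\{1,F\}\le\sqrt F$. The second relation in (3.10) can be written as

$$w_j(k)=\kappa^{-1}2^j\frac{\partial G}{\partial\xi_{kj}}+G\,w_j(k).$$

Take a finitely supported unit vector $v$, and integrate by parts in each $\xi_{kj}$. The boundary terms vanish, because $G$ is bounded and the density tends to zero at $\pm1$. We obtain

$$\langle v,\mathbb Ew_j\rangle=\kappa^{-1}2^j\,\mathbb E[GZ]+\mathbb E[G\langle v,w_j\rangle],\qquad Z=\sum_kv(k)\,U'(\xi_{kj}).$$

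The variables $U'(\xi_{kj})$ are independent, identically distributed and symmetric, and they have moments of all orders. By the inequalities of Khintchine and Minkowski, the $L^{1/(1-a)}$-norm of $Z$ is bounded independently of $v$. Since $G^{1/a}\le G\le F$, Hölder's inequality gives

$$|\mathbb E[GZ]|\le c\,(\mathbb EG^{1/a})^a\le c\,\delta^a.$$

Moreover, $G\|w_j\|\le c2^jF$ by (3.10). Taking the supremum over $v$, we find

$$\|\mathbb Ew_j\|\le c\,2^j(\delta^a+\delta)\le c\,2^j\delta^a\qquad\text{if }\delta\le1. \tag{3.12}$$

By (3.1) and dominated convergence, $\Pi(g)-\Pi(f)=\sum_j\mathbb Ew_j$ in each coordinate. We use (3.12) at the large scales and (3.11) at the small ones:

$$\|\Pi(g)-\Pi(f)\|\le c\,\Delta^a\sum_{2^{jp}\ge\Delta}2^{j(1-ap)}+c\,\Delta^{1/2}\sum_{2^{jp}<\Delta}2^{j(1-p/2)}.$$

As $ap>1$ and $p<2$, both geometric series converge, and each of the two terms is at most $c\Delta^{1/p}$. □

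**Corollary 3.4.** *Let $1<p\le2$, let $f_0\le f_1\le\cdots$ belong to $\mathcal F_p$, and let $z\in\ell_p$. Then*

$$V_p\big(\Pi(f_n)\big)\le c\,\big(\|z\|_p^p+\sup_nf_n(z)\big).$$

*Proof.* Along any increasing list of indices, the right sides of (3.8) telescope. Apply Theorem 3.3(i). □

**Remark 3.5.** Expressing an average minimizer through optimal values, by integration by parts, is the idea behind the Steiner point estimates of [5, 18] and the smoothing analysis of [1]. There the random perturbation is linear. The perturbation in (3.2) is localized at the size of each coordinate. This keeps it dominated by $\|x\|_p^p$ in infinite dimensions, and allows (3.11) and (3.12) to be used at different scales.

## 4. Strong convergence with finite variation

### 4.1. Known optimal value

We use the half-spaces $H_n$ of (1.2), keep all of them, and replace the metric projection by $\Pi$. Let $C_0=C$ and

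$$x_n=\Pi(C_n),\qquad u_n\in\partial_{\varepsilon_n}\varphi(x_n),\qquad C_{n+1}=C_n\cap H_n. \tag{4.1}$$

**Theorem 4.1.** *Let $1<p\le2$ and $0\le\varepsilon_n\to0$, and suppose that $\rho=\inf_{z\in S}\|z\|_p$ is finite. Then the sequence (4.1) is well defined and converges in norm to a point of $S$. The number $L=\sup_n\|u_n\|$ is finite, and*

$$V_p(x_n)\le c\rho^p,\qquad\sum_n(\beta_n-\varepsilon_n)_+^p\le c\,(L\rho)^p.$$

*In particular, if all $\varepsilon_n=0$, then $\min_{i<n}\varphi(x_i)-\varphi^*\le cL\rho\,n^{-1/p}$.*

*Proof.* The $\varepsilon$-subgradient inequality gives $S\subset H_n$. Hence every $C_n$ contains $S$ and meets $\ell_p$. Corollary 3.4 bounds the variation. By Lemma 2.2, $(x_n)$ converges to some $\bar x\in C$, and $L<\infty$. Since $x_{n+1}\in H_n$,

$$\beta_n-\varepsilon_n\le L\|x_{n+1}-x_n\|.$$

This proves the second estimate and shows that $\beta_n\to0$. By continuity, $\bar x\in S$. □

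### 4.2. Unknown optimal value

When $\varphi^*$ is unavailable, we reward points which satisfy all past cuts with a positive margin. Margins of this kind go back to central cutting plane methods [6, 15]. Fix $\gamma>0$ and positive numbers $\varepsilon_n\to0$. Starting with the constant function $t_0=1$, define

$$\begin{cases}f_n(x)=\gamma\big(1-\sqrt{t_n(x)}\big)\ \text{ if }x\in C\text{ and }t_n(x)\ge0,\quad f_n(x)=\infty\ \text{ otherwise},\\ x_n=\Pi(f_n),\qquad u_n\in\partial_{\varepsilon_n}\varphi(x_n),\\ t_{n+1}(x)=\min\{t_n(x),\ 2\varepsilon_n+\langle u_n,x_n-x\rangle\}.\end{cases}\tag{4.2}$$

No value of $\varphi$ is used, and exact subgradients are allowed.

**Theorem 4.2.** *Let $1<p\le2$, and suppose that $\rho=\inf_{z\in S}\|z\|_p$ is finite. Then the sequence (4.2) is well defined, converges in norm to a point of $S$, and satisfies $V_p(x_n)\le c(\rho^p+\gamma)$.*

*Proof.* The functions $t_n$ are continuous and concave, and they decrease with $n$. So the $f_n$ are nonnegative, convex and lower semicontinuous, and they increase with $n$.

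Fix $z\in S\cap\ell_p$. Since $\langle u_i,x_i-z\rangle\ge\beta_i-\varepsilon_i$, induction gives $x_i\in C$ and

$$t_n(z)\ge\min\big\{1,\ \min_{i<n}(\varepsilon_i+\beta_i)\big\}>0. \tag{4.3}$$

Thus $f_n\in\mathcal F_p$ and $f_n(z)\le\gamma$. Corollary 3.4 gives the variation bound. By Lemma 2.2, $x_n\to\bar x\in C$ and $(u_n)$ is bounded. Consequently,

$$t_{n+1}(x_{n+1})\le2\varepsilon_n+\|u_n\|\,\|x_{n+1}-x_n\|\to0. \tag{4.4}$$

Suppose that $\bar x\notin S$. Then $\lim_i\beta_i>0$, and (4.3) shows that $b=\inf_nt_n(z)>0$. Let $y=x_{f_n}(\xi)$ and $0<\theta<1$. The point $y'=(1-\theta)y+\theta z$ lies in $C$ and satisfies

$$t_n(y')\ge\theta b,\qquad R_\xi(y')\le R_\xi(y)+\tfrac32\theta\|z\|_p^p.$$

Since $y$ minimizes $f_n+R_\xi$, it follows that

$$\gamma\sqrt{t_n(y)}\ge\gamma\sqrt{\theta b}-\tfrac32\theta\|z\|_p^p.$$

For a small fixed $\theta$, the right side is positive and independent of $n$ and $\xi$. By Jensen's inequality, $t_n(x_n)\ge\mathbb E\,t_n(x_{f_n})$ is bounded away from zero. This contradicts (4.4). □

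### 4.3. Oracle complexity

We regard $\mathbb R^d$ as a subspace of $\ell_2$.

**Theorem 4.3.** *Let $1<p<2$ and $p\le s\le\infty$, and define $\nu$ by*

$$\frac1\nu=\frac1p-\max\Big\{0,\frac1s-\frac12\Big\}.$$

*Let $C\subset\mathbb R^d$ be nonempty, closed and convex, with $\|x\|_p\le\rho$ on $C$. The following hold with $c$ depending only on $p$.*

(i) *For all nonempty closed convex sets $C\supset K_0\supset K_1\supset\cdots$,*

$$\sum_n\|\Pi(K_{n+1})-\Pi(K_n)\|_s^\nu\le c\rho^\nu.$$

(ii) *If $\varphi$ is convex and $L$-Lipschitz for $\|\cdot\|_s$, a deterministic method finds $x\in C$ with $\varphi(x)-\varphi^*\le\epsilon$ after at most $1+c(L\rho/\epsilon)^\nu$ evaluations of $\varphi$ and a subgradient.*

*Proof.* (i) We may assume $\rho>0$. Put $v_n=\Pi(K_{n+1})-\Pi(K_n)$ and $\delta_n=\rho^{-p}(M(K_{n+1})-M(K_n))$. By Theorem 3.3,

$$\sum_n\delta_n\le1,\qquad\|v_n\|_2\le c\rho\,\delta_n^{1/p}.$$

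This settles the case $s\ge2$. For $x,y\in C$, Hölder's inequality gives

$$\|x-y\|_p^2\le Q(x,y)\,(2\rho^p)^{(2-p)/p}.$$

Together with (3.9), this yields $\|v_n\|_p\le c\rho\,\delta_n^{1/2}$. If $1/s=(1-\theta)/p+\theta/2$ with $0\le\theta\le1$, then

$$\|v_n\|_s\le\|v_n\|_p^{1-\theta}\|v_n\|_2^\theta\le c\rho\,\delta_n^{(1-\theta)/2+\theta/p}=c\rho\,\delta_n^{1/\nu}.$$

(ii) We pass from movement to complexity as in [12, 13]. Let $K_0=C$. While $K_n\ne\emptyset$, take

$$x_n=\Pi(K_n),\qquad u_n\in\partial\varphi(x_n),\qquad K_{n+1}=\{x\in K_n:\langle u_n,x-x_n\rangle\le-\epsilon\}.$$

Each step has $\ell_s$-length at least $\epsilon/L$. By (i), $K_N=\emptyset$ for some $N\le1+c(L\rho/\epsilon)^\nu$. A solution $z$ then violates some cut $i<N$, so that $\beta_i\le\langle u_i,x_i-z\rangle<\epsilon$. Return the best point evaluated. □

**Remark 4.4.** The order in (ii) is optimal for deterministic methods on high-dimensional $\ell_p$-balls, by the classical resisting oracle [14, 9]. That argument gives the following. If $v_1,\dots,v_n$ have dual norm one and $\min_{x\in C}\max_i\sigma_i\langle v_i,x\rangle\le-b$ for all signs $\sigma_i$, then fewer than $n$ evaluations cannot guarantee an error smaller than $Lb$.

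Let $C$ be the $\ell_p$-ball of radius $\rho$, and let $n\le d$ be a power of 2. For $s\ge2$, coordinate vectors give $b=\rho n^{-1/p}$. For $s<2$, take the rows $a_i$ of an $n\times n$ Hadamard matrix and put $v_i=n^{1/s-1}a_i$. The point $-\rho n^{-1/2-1/p}\sum_i\sigma_ia_i$ lies in $C$ and gives $b=\rho n^{-1/\nu}$.

## 5. Optimality of the variation exponent

We now consider (1.1) in a Banach space $X$. A *local model* of $\varphi$ at $y$ is a continuous convex function $\psi\le\varphi$ which coincides with $\varphi$ near $y$. It reveals $\varphi(y)$, the whole set $\partial\varphi(y)$, and all derivatives that exist at $y$. An *oracle* assigns a local model at $y$ to each pair $(n,y)$.

A *black-box method* uses the first $n$ answers to choose a test point $y_n\in X$ and an iterate $x_n\in X$. It then queries the oracle at $y_n$. Both points may depend on a random seed, measurably for each fixed list of answers. The movement of the test points is not counted.

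**Definition 5.1.** The set $C$ *admits finite $\Phi$-variation* if some black-box method has the following property. For every 1-Lipschitz convex $\varphi$ with $S\ne\emptyset$, and every oracle, almost surely $(x_n)$ converges in norm to a point of $S$ and $V_\Phi(x_n)<\infty$.

The definition asks for no bound that is uniform in $\varphi$. Nevertheless, it forces a uniform geometric inequality.

**Proposition 5.2.** *Suppose that $C$ admits finite $\Phi$-variation, and let $B\subset C$ be bounded, closed, convex and infinite-dimensional. Then there are $\lambda>0$ and $A<\infty$ such that every tree in $B$ with gaps $(b_k)$ satisfies*

$$\sum_k\Phi(\lambda b_k)\le A. \tag{5.1}$$

*Proof.* Suppose that these sums are unbounded for every $\lambda>0$. Fix a method as in Definition 5.1, and let $D=\operatorname{diam}B$. We build a resisting oracle in the spirit of [14].

We shall choose nonrandom closed convex sets $B\supset K_0\supset K_1\supset\cdots$ and numbers $r_n>0$, and feed the method the answers

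$$\varphi_n=\max_{i\le n}\delta_i\operatorname{dist}(\cdot,K_i),\qquad\delta_0=1,\quad\delta_{i+1}=\frac{\delta_i}{1+D/r_i}.$$

Let $y_n,x_n$ be the random points it produces from $\varphi_0,\dots,\varphi_{n-1}$.

Throughout, we hold a *current set* $P+\mu B$, where $P$ is a polytope and $\mu>0$. It starts as $B$ and only decreases. To *contract* it towards $b\in B$ means to replace $\mu B$ by $(\mu-\mu')b+\mu'B$, with $0<\mu'\le\mu/2$.

*Step 1: answering a query.* The set $B$ contains a segment which is not parallel to the affine hull of $P$. As $b$ runs through it, the compact sets $P+\mu b$ are pairwise disjoint. So one of them contains $y_n$ with probability zero. Contract towards this $b$, and call the result $K_n$. It lies within $\mu'D$ of $P+\mu b$. Choosing $\mu'$ and $r_n$ small, we obtain

$$\mathbb P\{\operatorname{dist}(y_n,K_n)\le r_n\}\le2^{-n-5}. \tag{5.2}$$

*Step 2: the answers come from a problem.* Suppose that all queries are answered in this way, with $\mu$ never increased between them. Any sequence $z_n\in K_n$ is totally bounded, since the distance from the points of $K_n$ to a suitable polytope tends to zero uniformly. Hence $\bigcap_nK_n\ne\emptyset$.

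The function $\varphi=\sup_n\varphi_n$ is convex and 1-Lipschitz, with $\varphi^*=0$ and $S=\bigcap_nK_n$. On the open set $O_n=\{x:\operatorname{dist}(x,K_n)>r_n\}$ we have, for $m>n$,

$$\delta_m\operatorname{dist}(x,K_m)\le\delta_{n+1}\big(\operatorname{dist}(x,K_n)+D\big)\le\delta_n\operatorname{dist}(x,K_n).$$

Thus $\varphi=\varphi_n$ on $O_n$. Consider the oracle whose $n$th answer is $\varphi_n$ at points of $O_n$, and $\varphi$ elsewhere. By (5.2), with probability at least $15/16$, our sequence $(x_n)$ is the actual run of the method with this oracle.

*Step 3: forcing movement.* The construction proceeds in blocks. At the start of a block, put $\lambda=\mu/2$ and choose a tree in $B$ with

$$W=\sum_k\Phi(\lambda b_k/8)\ge1.$$

Pick $a\in P$ and replace the current set by its subset $a+\lambda T_\emptyset+(\mu/2)B$. Contract it so that the new coefficient $\mu$ satisfies $\mu D\le\lambda b_k/2$ for every positive gap. During the block, the current set keeps the form $a+\lambda T_\tau+\mu B$, with $a$, $\tau$ and $\mu$ varying.

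Let $\tau$ have length $k-1$, and let $n$ be the index of the first unanswered query. Put $K^\pm=a+\lambda T_{\tau\pm}+\mu B$. If $b_k=0$, pass to either of these sets.

If $b_k>0$, the two sets are at distance at least $\lambda b_k/2$. So one of them, say $K'$, satisfies

$$\mathbb P\{\operatorname{dist}(x_n,K')\ge\lambda b_k/4\}\ge1/2.$$

Make $K'$ the current set. Answer queries by Step 1 until an index $n'>n$ is reached with

$$\mathbb P\{\operatorname{dist}(x_{n'},K')\le\lambda b_k/8\}\ge3/4.$$

Such an index exists. Otherwise Step 2 would give a problem with $S\subset K'$, and $\operatorname{dist}(x_m,K')$ would tend to zero with probability at least $15/16$, a contradiction.

On the intersection $E_k$ of the last two events, we have $\|x_{n'}-x_n\|\ge\lambda b_k/8$, and $\mathbb P(E_k)\ge1/4$. We then go to the next level of the tree. At a leaf, a new block begins.

*Step 4: conclusion.* For a given block, let $Y=\sum_{b_k>0}\Phi(\lambda b_k/8)\mathbf 1_{E_k}$. Then $0\le Y\le W$ and $\mathbb EY\ge W/4$. Hence $\mathbb P\{Y\ge W/8\}\ge1/8$.

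It follows that, with probability at least $1/8$, infinitely many blocks have $Y\ge1/8$. The time intervals used do not overlap, so in this event $V_\Phi(x_n)=\infty$. By Step 2, the method has infinite variation on one fixed problem with probability at least $1/16$. This is a contradiction. □

All the problems constructed have $\varphi^*=0$. So the proposition also applies to methods which are told the optimal value.

**Theorem 5.3.** *Let $H=\ell_2$.*

(i) *Let $1<p\le2$, and let $C$ be a nonempty closed convex set invariant under all changes of signs of the coordinates. Then $C$ admits finite $p$-variation if and only if $C\subset\ell_p$.*

(ii) *For a gauge $\Phi$, the whole space admits finite $\Phi$-variation if and only if $\Phi(t)=O(t^2)$ as $t\to0$.*

*Proof.* (i) Sufficiency is Theorem 4.2. Conversely, suppose that $z\in C\setminus\ell_p$. By convexity and invariance, the set $B=C\cap\|z\|B_H$ contains the points

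$$(\sigma_1z(1),\dots,\sigma_Nz(N),0,0,\dots),\qquad\sigma\in\{\pm1\}^N.$$

In particular, $B$ is infinite-dimensional. These points form a tree with gaps $2|z(k)|$, and (5.1) fails as $N\to\infty$.

(ii) If $\Phi(t)=O(t^2)$, then $\Phi(t)/t^2$ is bounded on every interval $(0,T]$, and Theorem 4.2 with $p=2$ applies. Conversely, for $0<t\le1$ the cube $\{\pm t\}^N$ with $N=\lfloor t^{-2}\rfloor$ is a tree in $B_H$ with gaps $2t$. So (5.1) gives $\lfloor t^{-2}\rfloor\Phi(2\lambda t)\le A$. □

**Remark 5.4.** Let $(a_k)$ be positive and bounded, and let $1<p<2$. By (i) and Hölder's inequality together with its converse, the ellipsoid $\{x:\sum_kx(k)^2/a_k^2\le1\}$ admits finite $p$-variation exactly when $\sum_ka_k^{2p/(2-p)}<\infty$. By (ii), no black-box method on the whole of $\ell_2$ always reaches a solution along a path of finite length.

## 6. Variation in Banach spaces

The exponent 2 in Theorem 5.3(ii) is a special case of a general relation with uniform convexity.

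**Theorem 6.1.** *Let $X$ be an infinite-dimensional Banach space.*

(i) *If $X$ is $q$-convex, every nonempty closed convex subset of $X$ admits finite $q$-variation.*

(ii) *If $X$ admits finite $q$-variation, then $q\ge2$ and $X$ is $r$-convex for every $r>q$.*

(iii) *$X$ admits finite $\Phi$-variation for some gauge $\Phi$ if and only if $X$ is superreflexive.*

(iv) *For $q\ge2$, the space $\ell_q(X)$ admits finite $q$-variation if and only if $X$ is $q$-convex.*

*In particular,*

$$\inf\{q:X\text{ admits finite }q\text{-variation}\}=\inf\{q:X\text{ is }q\text{-convex}\}.$$

*Proof.* (i) Use a norm satisfying (2.1). Since $X$ is reflexive, we may define $\Pi(f)$ and $M(f)$ as the minimizer and the minimum of $f+\|\cdot\|^q$. The midpoint comparison used for (3.6) gives

$$\|\Pi(g)-\Pi(f)\|^q\le c\,(M(g)-M(f))\qquad\text{for }f\le g.$$

The proof of Theorem 4.2 now applies to (4.2), with $\|\cdot\|^q$ in place of both $R_\xi$ and $\|\cdot\|_p^p$.

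(ii) Proposition 5.2 gives $N_X(t)\le ct^{-q}$. By Dvoretzky's theorem, for each $N$ there are $v_1,\dots,v_N\in X$ with

$$\tfrac12\|a\|_2\le\Big\|\sum_ka_kv_k\Big\|\le\|a\|_2,\qquad a\in\mathbb R^N.$$

The points $N^{-1/2}\sum_k\sigma_kv_k$ form a tree in $B_X$ with gaps $N^{-1/2}$. Hence $q\ge2$.

Lemma 2.6 with $\alpha=n^{-1/q}$ now yields

$$A_n(X)\le c\,n^{1-1/q}\log^{3/2}(2n).$$

Given $r>q$, apply Proposition 2.4(iii) with any exponent strictly between $q$ and $r$.

(iii) One direction follows from (i) and Proposition 2.4(i). If $X$ is not superreflexive, take $2^N$ points as in Lemma 2.5 and index them by $\{\pm1\}^N$ in lexicographic order. They form a tree with gaps $1/2$. Since $N$ is arbitrary, (5.1) fails for every gauge.

(iv) Inequality (2.1) passes from $X$ to $\ell_q(X)$ by summation, so (i) gives one direction. For the other we turn martingales into trees of functions. A similar passage to vector-valued function spaces is used to compare dentability and Szlenk indices [11].

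Let $Z:\{\pm1\}^N\to X$ satisfy $\mathbb E\|Z\|^q\le1$, and let $d_k$ be its martingale differences. The space $L_q(\{\pm1\}^N;X)$ embeds isometrically in $\ell_q(X)$. Its unit ball contains the functions

$$Z_\sigma(\omega)=Z(\sigma_1\omega_1,\dots,\sigma_N\omega_N).$$

Let $\tau$ have length $k-1$. Conditional expectation with respect to $\omega_1,\dots,\omega_k$ is a linear contraction. It sends $T_{\tau+}$ and $T_{\tau-}$ to two single points at distance $2\|d_k\|_{L_q}$. So $(Z_\sigma)$ is a tree with these gaps.

Proposition 5.2 gives $\sum_k\mathbb E\|d_k\|^q\le c$, with $c$ independent of $Z$ and $N$. By homogeneity and Proposition 2.4(ii), $X$ is $q$-convex. □

## 7. Conclusions

For $1<p\le2$, strong convergence in $\ell_2$ can be forced with finite $p$-variation whenever some solution lies in $\ell_p$ (Theorems 4.1 and 4.2). For sign-invariant constraint sets, this describes exactly which exponents in that range a black-box method can attain (Theorem 5.3). The underlying inequality (3.8) also removes the logarithmic factors from the oracle bounds on $\ell_p$-balls for $1<p<2$ (Theorem 4.3). In infinite-dimensional Banach spaces, the critical variation exponent is that of uniform convexity (Theorem 6.1).

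Three questions are not settled here. The first is whether a sign-invariant closed convex subset of $\ell_2$ contained in $\ell_1$ admits finite length. The second is to find the exact criterion for convex sets without symmetry. The third is whether finite $q$-variation on $X$ itself, rather than on $\ell_q(X)$, forces $X$ to be $q$-convex.
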